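# Sharp Limits of the SVD Recipe for Contractive Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) can be made contractive by clipping the singular values of their weights. We determine what this recipe costs in expressive power when depth, width and activations are unrestricted. The *price* of a graph filter is the smallest Lipschitz certificate with which clipped GraphConv networks approximate it to accuracy $\varepsilon$. We prove that the price stays bounded as $\varepsilon\to0$ exactly when the filter is an entire function of exponential type, and is polynomial in $1/\varepsilon$ exactly when the filter is analytic. Personalized PageRank with damping $\beta$ is itself contractive, yet its price is $\varepsilon^{-c(\beta)+o(1)}$. We compute the exponent exactly, and it grows like $1/(2\sqrt{1-\beta})$. The lower bound already holds on graphs with polynomially many nodes. Finally, we show that clipping the sum and the difference of the two weight matrices removes the loss for every continuous filter.

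## 1 Introduction

GNNs such as GCN [1] and GraphConv [2] alternate neighborhood aggregation with node-wise maps. Among the simplest operations they should be able to learn are graph filters $X\mapsto p(A)X$, including Chebyshev filters [3] and personalized PageRank [4]. On an undirected graph, a filter bounded by one on the spectrum never amplifies a perturbation, so robustness gives no reason to exclude it.

Bechler-Speicher and Eliasof [5] showed that a GraphConv layer is contractive when $\|W_1\|+\|W_2\|\|\tilde A\|\le1$, and enforced this by clipping singular values. They suggest that no expressive power is lost. Products of layer norms can overestimate the Lipschitz constant of a given network [6, 7], but this leaves open whether a deeper or wider clipped network could compute the same function.

Several related obstructions are known. Anil et al. [8] identified a limitation of norm-constrained networks caused by their activations. Kiani et al. [9] showed that a one-hop linear layer that passes messages cannot be orthogonal on all graphs. Closest to our work, Di Giovanni et al. [10] bounded the sensitivity of one node to another by powers of a combination of $I$ and $A$. Finder et al. [11] described binomial receptive fields, and Bianchi [12] studied how finite depth distorts diffusion with restarts. To our knowledge, no earlier result determines which filters survive clipping when the architecture may grow without limit.

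We answer this question with matching lower and upper bounds. The filters that can be approximated arbitrarily well with a finite certificate are exactly the entire functions of exponential type. The worst contractive filter of degree $K$ has price $(1+\sqrt2)^{K+o(K)}$, and even $(I+A^K)/2$ has price $e^{K/e+o(K)}$ (Proposition 3.2). Our main result is the exact exponent for personalized PageRank (Proposition 3.3). At the common value $\beta=0.9$ it is numerically about $0.97$, so each additional digit of accuracy asymptotically costs almost a digit of certified radius. A different choice of matrices to clip removes all these losses (Proposition 3.4).

The proof starts from the sensitivity bound of [10]. We use a symmetrization on the hypercube, in the spirit of Minsky and Papert [13], to turn a nonlinear network into a polynomial of controlled growth in the complex plane. This gives an extremal problem of weighted potential theory [14], which we solve explicitly. Its free boundary is Neumann's oval, a classical quadrature domain [15]. Hörmander's theorem [16] then yields matching networks.

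## 2 Bounding the Price of Contractivity

We now derive lower bounds for clipped GraphConv networks. They also cover the clipped GCN of [5], with or without self-loops, which is a special case.

**Notations.** Graphs are finite, simple and undirected, with $n$ nodes and at least one edge. We normalize the adjacency matrix $\tilde A$ as $A=\tilde A/\|\tilde A\|$. Our lower bounds use regular graphs, and our constructions work for every symmetric, entrywise nonnegative $A$ with $\|A\|\le1$. Degree normalization therefore gives the same results. Features carry the Frobenius norm, and weights the spectral norm.

A *filter* is a continuous function $p:[-1,1]\to\mathbb R$. We write $\|p\|_\infty=\max_{[-1,1]}|p|$ and $\|p\|_2^2=\frac12\int_{-1}^1p^2$. For an entire function $f$ and $t\ge0$, let
$$E_t(f)=\sup_{z\in\mathbb C}|f(z)|\,e^{-t(|z|-1)}.$$
Thus $f$ has *exponential type* exactly when some $E_t(f)$ is finite.

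We use the inequalities of Nikolskii, Markov and Bernstein [17]. For a polynomial $P$ of degree at most $d$,
$$\|P\|_\infty\le(d+1)\|P\|_2,\qquad \|P'\|_\infty\le d^2\|P\|_\infty,\qquad |P(z)|\le\|P\|_\infty\big(|z|+\sqrt{1+|z|^2}\big)^d.\tag{1}$$
We also use Bernstein's theorem [17]: a filter is analytic in a neighborhood of $[-1,1]$ exactly when its uniform distance to polynomials of degree $d$ decays geometrically in $d$.

**Definition 2.1 (Recipe Network and Price).** A *recipe network* maps $X=X^{(0)}\in\mathbb R^{n\times1}$ to $F(X)=X^{(L)}w$, where
$$X^{(l)}=\sigma^{(l)}\big(X^{(l-1)}W_1^{(l)}+AX^{(l-1)}W_2^{(l)}\big),\qquad \|W_1^{(l)}\|\le\alpha_l,\quad\|W_2^{(l)}\|\le1-\alpha_l.$$
The depth, the widths and the coefficients $\alpha_l\in[0,1]$ are arbitrary. The activation $\sigma^{(l)}$ applies a 1-Lipschitz map to each row, and this map may depend on the node. The *certificate* of the network is $\|w\|$. By [5], it bounds the Lipschitz constant of $F$.

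The network *approximates $p$ to accuracy $\varepsilon$* if $\|F(X)-p(A)X\|\le\varepsilon$ whenever $\|X\|\le1$. The *price* $\kappa_\varepsilon(p)$ is the infimum of those $\kappa$ for which every graph admits such a network with certificate at most $\kappa$. We set $\kappa_0(p)=\sup_{\varepsilon>0}\kappa_\varepsilon(p)$.

The definition allows biases, positional encodings and weights tailored to the graph. Rescaling the layers and activations shows that a lower bound on the price also bounds $\|w\|\prod_l(\|W_1^{(l)}\|+\|W_2^{(l)}\|)$ for unclipped networks. The true Lipschitz constant of the target is at most $\|p\|_\infty$.

**The hypercube.** Let $Q_d$ be the hypercube on $\{0,1\}^d$, so that $n=2^d$. The vectors $\chi_S(u)=n^{-1/2}(-1)^{\sum_{j\in S}u_j}$, for $S\subseteq\{1,\dots,d\}$, form an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_S=1-2|S|/d$. To a real $n\times n$ matrix $M$ we attach the polynomial
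$$f_M(z)=\frac1n\sum_{u,v}M_{uv}\,z^{\operatorname{dist}(u,v)}.$$

For $\lambda\in[-1,1]$, let $\mathbb E_\lambda$ average over sets $S$ that contain each index independently with probability $(1-\lambda)/2$. Then $\lambda_S$ is an average of $d$ independent signs of mean $\lambda$, and $\mathbb E_\lambda\chi_S(u)\chi_S(v)=\lambda^{\operatorname{dist}(u,v)}/n$. Hence
$$f_M(\lambda)=\mathbb E_\lambda\langle\chi_S,M\chi_S\rangle.\tag{2}$$
In particular, $B_dp:=f_{p(A)}$ is the Bernstein polynomial $\mathbb E_\lambda\, p(\lambda_S)$, which converges uniformly to $p$. A node at distance $k$ from $v$ has $k$ neighbors closer to $v$ and $d-k$ farther away, so
$$f_{AM}(z)=zf_M(z)+\frac{1-z^2}{d}f_M'(z).\tag{3}$$

**Proposition 2.2 (From Networks to Polynomials).** *Suppose that a recipe network on $Q_d$ has certificate at most $\kappa$ and approximates $p$ to accuracy $\varepsilon$. Then there are $t\ge0$ and a real polynomial $f$ of degree at most $d$ such that*
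$$\|f-B_dp\|_2\le2\varepsilon+(\kappa+\|p\|_\infty)e^{-d/4},\tag{4}$$
$$|f(z)|\le2\kappa\exp\Big(t(|z|-1)+\frac{t^2}{2d}\Big)\qquad(z\in\mathbb C).\tag{5}$$
*For $|z|\le1$, inequality (5) also holds with any $\tau\in[0,t]$ in place of $t$.*

*Proof.* Let $\pi$ be the law of $S$ when $\lambda$ is uniform on $[-1,1]$. Then $\pi(S)=\big((d+1)\binom d{|S|}\big)^{-1}$. Take independent standard Gaussians $\gamma_S$ and set
$$Z=\sum_S\sqrt{\pi(S)}\,\gamma_S\chi_S,\qquad M=\mathbb E\,DF(Z/2),\qquad f=f_M.$$
The Jacobian $DF(Z/2)$ exists almost surely, since $F$ is Lipschitz and $Z$ has a density.

We first prove (4). Write $\Delta(X)=F(X)-p(A)X$. Gaussian integration by parts gives
$$\sqrt{\pi(S)}\,\langle\chi_S,(M-p(A))\chi_S\rangle=2\,\mathbb E\big[\gamma_S\langle\chi_S,\Delta(Z/2)\rangle\big].$$
By (2), Jensen's inequality and Cauchy–Schwarz,
$$\|f-B_dp\|_2^2\le\sum_S\pi(S)\langle\chi_S,(M-p(A))\chi_S\rangle^2\le4\,\mathbb E\|\Delta(Z/2)\|^2.$$
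Comparing $Z/2$ with its projection onto the unit ball yields
$$2\|\Delta(Z/2)\|\le2\varepsilon+(\kappa+\|p\|_\infty)(\|Z\|-2)_+.$$
The variable $\|Z\|$ has mean at most one and is a $(d+1)^{-1/2}$-Lipschitz function of $(\gamma_S)$. Gaussian concentration [18] gives $\Pr(\|Z\|>2+s)\le e^{-(d+1)(1+s^2)/2}$ for $s\ge0$. Thus $\mathbb E(\|Z\|-2)_+^2\le e^{-d/2}$, and (4) follows.

For (5), put
$$q(z)=\prod_l\big(\alpha_l+(1-\alpha_l)z\big),\qquad t=\sum_l(1-\alpha_l).$$
Then $|q(z)|\le q(|z|)\le e^{t(|z|-1)}$. As in [10], compare two inputs, and let $\delta^{(l)}\in\mathbb R^n$ list the distances between their corresponding rows at layer $l$. The triangle inequality gives $\delta^{(l)}\le(\alpha_lI+(1-\alpha_l)A)\delta^{(l-1)}$ entrywise. Therefore $|M_{uv}|\le\kappa\,q(A)_{uv}$, and $|f(z)|\le\kappa f_{q(A)}(r)$ with $r=|z|$.

Suppose $r\ge1$. The matrix $A^k$ is stochastic and vanishes beyond distance $k$, so $f_{A^k}(r)\le r^k$. Hence $f_{q(A)}(r)\le q(r)\le e^{t(r-1)}$.

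Suppose $r\le1$ and $0\le\tau\le t$. By (2), the bound $|\lambda_S|\le1$ and Hoeffding's lemma [18],
$$f_{q(A)}(r)\le\mathbb E_r\,e^{\tau(|\lambda_S|-1)}\le e^{\tau(r-1)}\,\mathbb E_r\,e^{\tau|\lambda_S-r|}\le2e^{\tau(r-1)+\tau^2/(2d)}.\qquad\square$$

**General filters.** Letting the dimension grow gives a condition that no longer mentions graphs.

**Proposition 2.3 (Necessary Growth Condition).** *For every filter $p\ne0$ there are $\gamma,C>0$ with the following property. If $0<\varepsilon\le\gamma$ and $\kappa>\kappa_\varepsilon(p)$, then there are an entire function $f$ and $0\le t\le C\log(2\kappa/\gamma)$ with*
$$E_t(f)\le2\kappa,\qquad\|f-p\|_2\le2\varepsilon.$$

*Proof.* Choose $\rho\in(0,1)$ and $\gamma>0$ with $\|p\,\mathbf 1_{[-\rho,\rho]}\|_2=4\gamma$. Proposition 2.2 provides $f_d$ and $t_d$ with $\limsup_d\|f_d-p\|_2\le2\varepsilon$. Thus $\max_{[-\rho,\rho]}|f_d|\ge\gamma$ for large $d$.

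Apply (5) with $\tau=\min(t_d,(1-\rho)d)$. This gives $\gamma\le2\kappa e^{-(1-\rho)\tau/2}$, so $\tau\le\frac2{1-\rho}\log(2\kappa/\gamma)$. For large $d$ it follows that $t_d=\tau$. The polynomials $f_d$ are then locally uniformly bounded by (5). Montel's theorem gives a subsequence along which $(f_d,t_d)$ converges to the required pair. $\square$

**Personalized PageRank.** Fix $\beta\in(0,1)$, let $R=1/\beta$, and consider
$$p_\beta(\lambda)=\frac{1-\beta}{1-\beta\lambda},\qquad\|p_\beta\|_\infty=1.$$
For $m\ge1$ and $x>1$, put
$$h_m(x)=\sqrt{\frac{m+\sqrt{x^2+m^2-1}}{x^2-1}},\qquad x_m=\sqrt{2m+2}.$$
We choose $m>1$, and then define $c(\beta)$, by
$$\boxed{\ \int_{1/\beta}^{x_m}h_m(x)\,dx=x_m,\qquad c(\beta)=\Big(\int_1^{1/\beta}h_m(x)\,dx\Big)^{-1}.\ }\tag{6}$$
Such an $m$ exists by continuity. At $m=1$ the first integral equals $2-2\sqrt{R-1}<x_1$. For large $m$ it is at least $\sqrt{2m}\log(x_m/R)>x_m$. Any solution has $R<x_m$. We fix one, and prove uniqueness in Proposition 3.3.

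The exponent comes from a potential associated with the oval
$$\Omega=\{re^{i\theta}:\ r\ge0,\ r^2<2m+2\cos2\theta\}.$$

**Proposition 2.4 (The Extremal Potential).** *Let $m>1$ and $b=b(m)=\int_1^{x_m}h_m-x_m$. Then $b>0$, and there is a uniformly continuous subharmonic function $\Phi$ on $\mathbb C$ such that:*

1. *$\Phi=0$ on $[-1,1]$, and $\Phi$ is harmonic in $\Omega\setminus[-1,1]$;*
2. *$\Phi(z)\le b+|z|$ everywhere, with equality outside $\Omega$;*
3. *$\Phi(x)=\int_1^xh_m$ for $1\le x\le x_m$.*

*Moreover, $\zeta(z)=\sqrt{z^2+m^2-1}-m$ is holomorphic near $\overline\Omega$, and $\operatorname{Re}\zeta(z)\le|z|-1$ on $\partial\Omega$.*

*Proof.* The polynomial $P(\zeta)=1+2m\zeta+\zeta^2$ is injective on the closed unit disc, since two distinct points with the same image sum to $-2m$. Also $P(e^{2i\theta})=e^{2i\theta}(2m+2\cos2\theta)$. Thus $P$ maps the open disc onto $\{z^2:z\in\Omega\}$.

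For $z\in\overline\Omega$, the solution of $P(\zeta)=z^2$ in the closed disc has $\operatorname{Re}(\zeta+m)>0$. It is therefore $\zeta(z)$, with the principal square root, and it is holomorphic near $\overline\Omega$. We have $|\zeta|<1$ in $\Omega$, and $\zeta=e^{2i\theta}$ at the boundary point of argument $\theta$. At that point,
$$1+\operatorname{Re}\zeta=1+\cos2\theta\le\sqrt{2+2\cos2\theta}\le|z|.$$

Extend $h_m$ to $\overline\Omega\setminus[-1,1]$ by
$$h(z)=\frac{\sqrt{2m+\zeta(z)}}{\sqrt{z^2-1}}.$$
The numerator is a principal root, and the denominator is the branch on $\mathbb C\setminus[-1,1]$ asymptotic to $z$. Since $z^2-1=\zeta(2m+\zeta)$, we have $h^2=1/\zeta$. Hence $|h|>1$ in $\Omega\setminus[-1,1]$. On $\partial\Omega$ we have $h=e^{-i\theta}$, where the sign is fixed by continuity from $\theta=0$.

The function $h$ has inverse square root singularities at $\pm1$, and purely imaginary limits on both sides of $(-1,1)$. Its period around the interval is therefore imaginary. Consequently $\Phi(z)=\operatorname{Re}\int_1^zh$ is single-valued and harmonic in $\Omega\setminus[-1,1]$, and it extends continuously by zero to $[-1,1]$. This proves items 1 and 3.

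The gradient of $\Phi$, viewed as a complex number, is $\bar h$. On $\partial\Omega$ it agrees with the gradient of $|z|$. Thus $\Phi-|z|$ is constant on $\partial\Omega$, and its value at $x_m$ is $b$. Setting $\Phi=b+|z|$ outside $\Omega$ gives a uniformly continuous function that is $C^1$ across $\partial\Omega$. To see that $b>0$, integrate along the imaginary axis to the boundary point $iy_0$, where $y_0=\sqrt{2m-2}$:
$$b+y_0=\Phi(iy_0)=\int_0^{y_0}|h(iy)|\,dy>y_0.$$

The function $b+|z|-\Phi$ has no critical point in $\Omega\setminus[-1,1]$, because $|h|>1$ there. Its minimum over $\overline\Omega$ is thus attained on $\partial\Omega$ or on $[-1,1]$, where it is nonnegative. This proves item 2.

Away from $[-1,1]$, the function $\Phi$ joins two subharmonic functions in a $C^1$ manner along a smooth curve, so it is subharmonic there. The minimum principle gives $\Phi\ge0$. Hence the submean inequality also holds at the points of $[-1,1]$, where $\Phi=0$. $\square$

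For the value of $m$ chosen in (6), we have
$$\Phi(R)=b=1/c(\beta).\tag{7}$$

**Proposition 2.5 (Lower Bound for PageRank).** *For every $0<c_1<c(\beta)$ there is $D>0$ such that the following holds for all small $\varepsilon$. On the hypercube of dimension $d=\lceil D\log(1/\varepsilon)\rceil$, every recipe network that approximates $p_\beta$ to accuracy $\varepsilon$ has certificate greater than $\varepsilon^{-c_1}$.*

*Proof.* Fix $c_2\in(c_1,1/b)$. Let $\omega$ be continuous on $\overline\Omega$ and harmonic in $\Omega\setminus[-1,1]$, with values one on $[-1,1]$ and zero on $\partial\Omega$. It is positive in $\Omega$. By (7), $\Phi\le b$ on $[1,R]$. Hence there is $\delta>0$ with $R+2\delta<x_m$ and
$$c_2(\Phi(x)-b)-(1-c_2b)\,\omega(x)\le-\delta\qquad(1\le x\le R+2\delta).\tag{8}$$
Choose $D$ so that
$$D\ge4(c_1+1),\qquad 5c_1^2/D<c_2-c_1,\qquad D\delta^2>c_2x_m^3.$$

Write $N=\log(1/\varepsilon)$ and $T=c_2N$. Suppose that a network with certificate at most $\kappa=e^{c_1N}$ exists, and take $f$ and $t$ from Proposition 2.2. Below, $N$ is large, and implicit constants depend on neither $N$ nor the network.

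*Step 1: the growth of $f$.* By (4) and (1),
$$\|f-B_dp_\beta\|_\infty\le4(d+1)e^{-N}.\tag{9}$$
Since $B_dp_\beta\ge(1-\beta)/(1+\beta)$ on $[-1,1]$, we get $f(0)\ge(1-\beta)/2$. Apply (5) at zero with $\tau=\min(t,d)$:
$$\tau/2\le\tau-\tau^2/(2d)\le c_1N+O(1).$$
Thus $\tau\le3c_1N<d$, so $t=\tau$ and $t^2/(2d)\le5c_1^2N/D$. Substituting this into the last display and into (5) gives
$$t\le T,\qquad|f(z)|\le e^{T+t(|z|-1)}\quad(z\in\mathbb C).\tag{10}$$

*Step 2: the residual is small beyond the pole.* Define
$$\mathcal Lf=(1-\beta z)f+\frac\beta d(z^2-1)f',\qquad g=1-\frac{\mathcal Lf}{1-\beta}.$$
By (3), $\mathcal Lf_M=f_{(I-\beta A)M}$ for every $M$. In particular, $\mathcal L(B_dp_\beta)=1-\beta$. It follows from (9) and Markov's inequality that $|g|=O(N^2e^{-N})$ on $[-1,1]$. By (10) and Cauchy's estimate on discs of radius $1/T$, we also have $|g|=O(e^{T+t(|z|-1)})$ on $\overline\Omega$.

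Consider
$$H=T(\Phi-b)-(T-t)\operatorname{Re}\zeta-(N-Tb)\,\omega,$$
which is continuous on $\overline\Omega$ and harmonic in $\Omega\setminus[-1,1]$. On $[-1,1]$ we have $\zeta\le0$, so $H\ge-N$. On $\partial\Omega$, Proposition 2.4 gives
$$H\ge T|z|-(T-t)(|z|-1)=T+t(|z|-1).$$
The maximum principle yields $\log|g|\le H+O(\log N)$ on $\overline\Omega$. On $[1,R+2\delta]$ we have $\zeta\ge0$, so (8) gives $H\le-\delta N$. Hence $|g|\le1/2$ on this interval.

*Step 3: a small residual forces rapid growth.* On $[1,R+2\delta]$, the bound $g\le1/2$ reads
$$\frac\beta d(x^2-1)f'(x)\ge\frac{1-\beta}2+\beta(x-R)f(x).\tag{11}$$
At $x=1$ this gives $f(1)\ge1/2$. If there were a first point $x>1$ in the interval with $f(x)=1/4$, then (11) would give $f'(x)>0$, which is impossible. Thus $f>1/4$ throughout.

On $[R+\delta,R+2\delta]$, inequality (11) now gives $f'/f\ge d\delta/x_m^2$. Integrating and using (10),
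$$\tfrac14\,e^{DN\delta^2/x_m^2}\le f(R+2\delta)\le e^{c_2x_mN}.$$
For large $N$, this contradicts the choice of $D$. $\square$

## 3 Attaining the Bounds

Propositions 2.3 and 2.5 restrict what clipped networks can approximate. We now construct networks that match these restrictions. Each construction uses one set of weights for all graphs.

**Proposition 3.1 (Clipped Networks Implement Entire Functions).** *If $f$ is entire and real on the real axis, then for every $t\ge0$,*
$$\kappa_0(f)\le e(1+t)E_t(f).$$
*The networks may use Tanh without biases, or ReLU or LeakyReLU with a bias in the first layer.*

*Proof.* Assume $E_t(f)<\infty$. Write $f=\sum_kf_kz^k$, let $s=t+1$, and choose $K$ with $\sum_{k>K}|f_k|\le\varepsilon/2$.

We first use identity activations. A layer with $W_2=0$ places $X$ in channel $0$ of the channels $0,\dots,K$. It is followed by $L>\max(s,K)$ layers with
$$W_1=(1-s/L)I,\qquad W_2=(s/L)\Sigma,$$
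where $\Sigma$ moves each channel to the next and discards the last. Channel $k$ then holds $a_{L,k}A^kX$, where
$$a_{L,k}=\binom Lk(s/L)^k(1-s/L)^{L-k}\longrightarrow e^{-s}s^k/k!\qquad(L\to\infty).$$
The readout $w_k=f_k/a_{L,k}$ computes $\sum_{k\le K}f_kA^kX$.

To bound its norm, use Parseval's identity in the form $\sum_kf_k^2r^{2k}\le E_t(f)^2e^{2t(r-1)}$. Integrate against $4s^2re^{-2sr}\,dr$ on $(0,\infty)$. Since $(2k+1)!\ge4^k(k!)^2$, we obtain
$$\sum_k\Big(\frac{f_k\,k!}{s^k}\Big)^2\le\sum_kf_k^2\frac{(2k+1)!}{(2s)^{2k}}\le s^2e^{-2t}E_t(f)^2.$$
Thus $\lim_{L\to\infty}\|w\|\le e\,s\,E_t(f)$.

For ReLU and LeakyReLU, run two copies of this network on $(\mathbf 1+X)/\sqrt2$ and $(\mathbf 1-X)/\sqrt2$, and read out with $(w,-w)/\sqrt2$. All weight norms are unchanged. When $\|X\|\le1$, all preactivations are nonnegative, so the activations act as the identity and the output is unchanged.

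For Tanh, run $J$ copies on $X/\sqrt J$ and read out each with $w/\sqrt J$. Again the weight norms and the linear output are unchanged. Every hidden matrix of this linear network has norm at most one and entries of modulus at most $J^{-1/2}$. Since $|\tanh y-y|\le|y|^3/3$, inserting Tanh causes an error of at most $1/(3J)$ per layer. By contractivity the total error is at most $(L+1)\|w\|/(3J)$, which is below $\varepsilon/2$ for large $J$. $\square$

**General filters.** Combining the two directions gives the following classification.

**Proposition 3.2 (Filters That Survive Clipping).** *Let $p$ be a filter.*

1. *$\kappa_0(p)<\infty$ if and only if $p$ extends to an entire function of exponential type. In that case,*
$$\tfrac12\inf_{t\ge0}E_t(p)\le\kappa_0(p)\le\inf_{t\ge0}e(1+t)E_t(p).$$
2. *If $p$ has degree $K\ge1$ and $\|p\|_\infty\le1$, then $\kappa_0(p)\le e(1+K)(1+\sqrt2)^K$. The Chebyshev polynomial $T_K$ has $\kappa_0(T_K)\ge\frac14\big((1+\sqrt2)^K-1\big)$.*
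3. *If $p$ is a convex combination of $1,\lambda,\dots,\lambda^K$, then $\kappa_0(p)\le(e+K)e^{K/e}$. The filter $(1+\lambda^K)/2$ has $\kappa_0\ge\frac14e^{K/e}$.*
4. *$\kappa_\varepsilon(p)\le\varepsilon^{-O(1)}$ as $\varepsilon\to0$ if and only if $p$ is analytic in a neighborhood of $[-1,1]$.*

*Proof.* We may assume $p\ne0$.

(1) The upper bound is Proposition 3.1. For the converse, fix $\kappa>\kappa_0(p)$ and let $\varepsilon\to0$ in Proposition 2.3. The parameters $t$ stay bounded. Montel's theorem gives an entire limit that agrees with $p$ on $[-1,1]$ and satisfies $E_t\le2\kappa$ for some $t$.

(2) The function $\log(r+\sqrt{1+r^2})$ is concave on $[0,\infty)$, so it lies below its tangent at $r=1$. Bernstein's inequality in (1) then gives $E_{K/\sqrt2}(p)\le(1+\sqrt2)^K$. On the other hand, $E_t(T_K)\ge|T_K(i)|\ge\frac12((1+\sqrt2)^K-1)$ for every $t$. Apply item 1.

(3) We have $|p(z)|\le\max(1,|z|)^K\le e^{K|z|/e}$, so $E_{K/e}(p)\le e^{K/e}$. For $(1+z^K)/2$, evaluation at $z=0$ and $z=e$ gives
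$$2E_t\ge\max\big(e^t,\ e^{K-(e-1)t}\big)\ge e^{K/e}.$$
Apply item 1 again.

(4) If $p$ is analytic, it lies within $\varepsilon/2$ of a polynomial of degree $O(\log(1/\varepsilon))$. Item 2, after rescaling, gives a polynomial price.

Conversely, suppose the price is polynomial, and apply Proposition 2.3 with $\varepsilon=e^{-N}$ for large integers $N$. It gives an entire $f$ with $\|f-p\|_2\le2e^{-N}$ and $|f|\le e^{CN}$ on $|z|=e$, for a constant $C$. By Cauchy's estimates, its Taylor polynomial $P_N$ of degree $\lceil(C+1)N\rceil$ satisfies $\|P_N-p\|_2=O(e^{-N})$. Nikolskii's inequality gives $\|P_{N+1}-P_N\|_\infty=O(Ne^{-N})$. Hence $P_N\to p$ uniformly at a geometric rate, and Bernstein's theorem shows that $p$ is analytic. $\square$

For example, the heat kernel $e^{\lambda-1}$ has finite price, whereas the band-pass filter $e^{-\lambda^2}$ and every nonpolynomial rational filter have $\kappa_0=\infty$.

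**Personalized PageRank.** We use the following case of Hörmander's theorem [16, Theorem 4.4.2]. If $\varphi$ is continuous and subharmonic on $\mathbb C$, and $a$ is smooth with compact support, then $\bar\partial\psi=a$ has a solution with
$$\int_{\mathbb C}|\psi|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|a|^2e^{-\varphi}.\tag{12}$$

**Proposition 3.3 (Exact Exponent for PageRank).** *For every $\beta\in(0,1)$, the solution $m>1$ of (6) is unique, and*
$$\lim_{\varepsilon\to0}\frac{\log\kappa_\varepsilon(p_\beta)}{\log(1/\varepsilon)}=c(\beta).$$
*As $\beta\to1$, we have $c(\beta)\sim\dfrac1{2\sqrt{1-\beta}}$.*

*Proof.* Proposition 2.5 gives the lower bound. For the upper bound, fix $0<\eta<b/2$. Choose $\rho\in(0,1]$ such that $\Phi$ changes by at most $\eta/2$ over distances at most $\rho$. Let $\xi$ be a smooth function supported in $|z-R|<\rho$ and equal to one near $R$. Below, $T\ge1$, and $C$ denotes constants independent of $T$.

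Apply (12) with $\varphi=2T(\Phi-b)$ and $a=\bar\partial\xi/(z-R)$, and put
$$g=\xi-(z-R)\psi.$$
Then $\bar\partial g=0$, so $g$ is entire. Since $\psi$ is holomorphic near $R$, we have $g(R)=1$. By (7), $e^{-\varphi}\le e^{\eta T}$ on the support of $\xi$. Hence
$$\int_{\mathbb C}|g|^2e^{-\varphi}(1+|z|)^{-6}\le Ce^{\eta T}.$$
The submean inequality for $|g|^2$ on discs of radius $\rho$ gives $|g(z)|\le C(1+|z|)^3e^{T(\Phi(z)-b+\eta)}$. By Proposition 2.4,
$$\max_{[-1,1]}|g|\le Ce^{-(b-\eta)T},\qquad|g(z)|\le Ce^{\eta T+(T+3)|z|}.$$
Replacing $g(z)$ by $\frac12\big(g(z)+\overline{g(\bar z)}\big)$ preserves these bounds and the value $g(R)=1$, and makes $g$ real on the real axis.

The function $f=p_\beta\cdot(1-g)$ is entire, because its pole cancels. It satisfies $\|f-p_\beta\|_\infty\le Ce^{-(b-\eta)T}$. For $|z-R|\ge1/T$ we have $|p_\beta(z)|\le CT$, and therefore
$$|f(z)|\le CTe^{\eta T+(T+3)|z|}.$$
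The maximum principle extends this bound to $|z-R|<1/T$, with a larger constant. Thus $E_{T+3}(f)\le CTe^{(1+\eta)T}$.

Take $T=\log(1/\varepsilon)/(b-2\eta)$. For small $\varepsilon$ we have $\|f-p_\beta\|_\infty\le\varepsilon/2$, and Proposition 3.1 gives
$$\kappa_\varepsilon(p_\beta)\le\kappa_0(f)\le CT^2\,\varepsilon^{-(1+\eta)/(b-2\eta)}.$$
Letting $\eta\to0$ shows that the limit is $1/b=c(\beta)$.

The argument applies to every solution $m$ of (6), so all solutions give the same value of $\int_1^Rh_m$. This integral is strictly increasing in $m$, which proves uniqueness.

Finally, as $R\to1$ we have $\int_1^Rh_m=(2+o(1))\sqrt{m(R-1)}$, uniformly in $m\ge1$. By (7), the solution therefore satisfies $b(m)/\sqrt m\to0$. The function $b(m)/\sqrt m$ is continuous and positive for $m>1$. It tends to infinity with $m$, because $h_m(x)\ge\sqrt{2m}/x$. Hence $m\to1$, and $1/c(\beta)\sim2\sqrt{1-\beta}$. $\square$

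**Removing the price.** These losses come from clipping $W_1$ and $W_2$ separately. Instead, clip the singular values of $W_\pm=W_1\pm W_2$ at one, obtaining $\tilde W_\pm$, and use the weights
$$\tilde W_1=\tfrac12(\tilde W_++\tilde W_-),\qquad\tilde W_2=\tfrac12(\tilde W_+-\tilde W_-).$$
This still takes two SVDs per layer, and it enforces
$$\|W_1+W_2\|\le1,\qquad\|W_1-W_2\|\le1.\tag{13}$$
Contractivity follows from the standard frequency-response argument; see [19]. The construction below combines the unitary propagation $e^{iA}$ of [9] with the idea of phase estimation [20].

**Proposition 3.4 (Clipping the Sum and the Difference).** *Layers satisfying (13) are contractive on every undirected graph. For every filter $p$ and every $\varepsilon>0$, a Tanh network with such layers and certificate $\|p\|_\infty$ approximates $p$ to accuracy $\varepsilon$ on all graphs.*

*Proof.* In an orthonormal eigenbasis of $A$, the linear part of a layer acts by the matrices $W_1+\lambda W_2$ with $|\lambda|\le1$. These are convex combinations of $W_1\pm W_2$, which proves contractivity.

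By scaling the readout, we may assume $\|p\|_\infty=1$. Extend $p$ to a continuous $2\pi$-periodic real function bounded by one. Put $\Lambda=\operatorname{diag}(0,\dots,J-1)$ and
$$\phi(\lambda)=J^{-1/2}e^{i\lambda\Lambda}\mathbf 1,\qquad\Theta=\frac J{2\pi}\int_{-\pi}^{\pi}p(y)\,\phi(y)\phi(y)^*\,dy.$$
Replacing $p$ by one in this integral gives the identity matrix, so $\|\Theta\|\le1$. The function
$$\phi(\lambda)^*\Theta\,\phi(\lambda)=\phi(0)^*e^{-i\lambda\Lambda}\,\Theta\,e^{i\lambda\Lambda}\phi(0)$$
is a Fejér mean of $p$, and converges to $p$ uniformly as $J\to\infty$. For fixed $J$, uniformly on $[-1,1]$,
$$e^{\pm i\lambda\Lambda}=\lim_{L\to\infty}\Big[(I\pm i\lambda\Lambda/L)(I+\Lambda^2/L^2)^{-1/2}\Big]^L.$$

Each factor is affine in $\lambda$ and unitary at $\lambda=\pm1$. After identifying $\mathbb C^J$ with $\mathbb R^{2J}$, it is a linear layer satisfying (13). The embedding $\phi(0)$ and the map $\Theta$ are such layers with $W_2=0$, and the readout $\operatorname{Re}\phi(0)^*$ has norm one. Finally, insert Tanh as in the proof of Proposition 3.1. $\square$

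## 4 Summary

We determined which graph filters survive separate clipping of the GraphConv weights, at any depth and width. A bounded certificate is possible exactly for entire functions of exponential type, and a polynomial one exactly for analytic filters. Personalized PageRank has price $\varepsilon^{-c(\beta)+o(1)}$, with $c(\beta)$ given by (6). These limits concern the certificate of the recipe, and do not cover architectures with input skip connections such as [4]. On undirected graphs, clipping the sum and the difference of the weights removes them at the same cost per layer.
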